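# On the complexity of a restarted exponential multiplier method for linear and separable convex programming

Claude

*Autonomous unpublished manuscript*

We study a restarted form of the exponential multiplier method in which the penalized minimization is replaced by a diagonal proximal step. For a convex program on a cube of radius $R$, with $m$ normalized Lipschitz constraints, $O((R/\delta)N^2\log m)$ iterations reduce the duality gap by the factor $2^{-N}$, at the price of changing each right-hand side by at most $\delta$. For a solvable linear program, an iteration costs four matrix-vector products, and a bound on the distance to the optimal set is halved every $O(\kappa\log m\log^2\Gamma)$ iterations. Here $\kappa$ is the sensitivity of the optimal set to the right-hand side in the maximum norm, and $\Gamma$ is a Hoffman constant. The factor $\kappa$ is optimal among local methods. For arbitrary separable convex costs and linear constraints, relative accuracy $\varepsilon$ is reached in $O(\chi\log m\log^3(1/\varepsilon))$ iterations, where $\chi$ depends only on the constraint matrix. The method needs upper bounds on these constants and on the initial error, and is analyzed in exact arithmetic.

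*Key words:* Linear programming, separable convex programming, multiplier method, exponential penalty, ε-complementary slackness, complexity.

## 1. Introduction

Consider the problem

(P)  minimize $f(x)$ subject to $g(x)\le 0$,

where $f:\mathbb R^n\to(-\infty,\infty]$ is closed, proper and convex, and $g=(g_1,\dots,g_m)$ has real-valued convex components. We denote the optimal cost by $f^*$, and we scale the constraints as follows.

**Assumption A.** A nonnegative $m\times n$ matrix $S$ with row sums at most 1 is given, such that
$$|g_j(x)-g_j(x')|\le\sum_{i=1}^nS_{ji}|x_i-x_i'|\qquad\forall j,\ \forall x,x'.$$

If $g(x)=Ax-b$, we take $S_{ji}=|A_{ji}|$. The assumption then only asks that each row of $A$ be scaled to have $l_1$ norm at most 1.

The exponential multiplier method of Kort and Bertsekas [14], with penalty parameter $\omega>0$, is
$$x^k\in\arg\min_x\Big\{f(x)+\frac1\omega\sum_j\mu_j^ke^{\omega g_j(x)}\Big\},\qquad \mu_j^{k+1}=\mu_j^ke^{\omega g_j(x^k)}.\tag{1.1}$$
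Tseng and Bertsekas [19] analyzed it with very large linear programs in mind. Under standard assumptions, they proved that the multipliers converge to a dual solution, that the averages of the $x^k$ approach the optimal set, and that the multipliers converge linearly when (P) is a linear program.

Two obstacles separate this from a complexity bound. First, each iteration is a nonlinear minimization that couples all the variables. Second, the convergence ratio comes from Hoffman's error bound [10], and it can be arbitrarily close to 1 on trivial problems. If we minimize a scalar $x$ subject to $-x\le0$ and $-x-\theta\le0$, with $\theta>0$, then (1.1) reduces $\mu_2^k/\mu_1^k$ by the factor $e^{-\omega\theta}$ at each step. Yet, however small $\theta$ is, the solution moves by no more than the right-hand sides do.

We show that a modified method removes both obstacles, and that its speed is set by this last kind of stability. Let P($u$) denote (P) with the constraints $g(x)\le u$.

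Our first result, Proposition 3.1, needs no error bound. Restrict the problem to a cube of radius $R$ that contains a feasible point. In $O((R/\delta)N^2\log 2m)$ iterations, the method finds a vector $u\in[0,\delta]^m$ and a feasible primal-dual pair for the restricted problem P($u$), with a duality gap at most $2^{-N}$ times the initial bound. Only the change in the right-hand side is paid for polynomially.

This is stronger than finding a point with $g_j(x)\le\delta$ for all $j$ and $f(x)\le f^*$. For the problem of minimizing $\sum_ix_i$ subject to $x\ge0$, the point $((n-1)\delta,-\delta,\dots,-\delta)$ has both of these properties, and lies at distance $(n-1)\delta$ from the solution. The solution of P($u$) lies within $\delta$ of it.

Our main result, Proposition 4.1, concerns solvable linear programs. Suppose that the optimal set moves by at most $\kappa\|u\|_\infty$ in the maximum norm when the constraints are relaxed by $u$. Then
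$$O\big(\kappa\,\log(2m)\,\log^2\Gamma\,\log(1/\varepsilon)\big)\tag{1.2}$$
matrix-vector products reduce a given bound on the distance to the optimal set by the factor $\varepsilon$. The Hoffman constant $\Gamma$ and the dimension appear only in logarithms. On a dynamic programming problem with discount factor $\alpha$, for example, (1.2) is within logarithmic factors of the bound for value iteration, although the method makes no use of the special structure.

For an arbitrary separable convex cost and linear constraints, Proposition 4.2 gives the bound $O(\chi\log(2m)\log^3(1/\varepsilon))$. Here $\chi$ bounds the norms of the inverses of the nonsingular submatrices of $A$. Neither smoothness nor strict convexity is needed. Proposition 4.3 shows that the factor $\kappa\log(1/\varepsilon)$ in (1.2) cannot be improved by methods that communicate only along the nonzero entries of $A$.

These results concern the modified method, not (1.1) itself. They assume exact arithmetic, and that upper bounds on the relevant constants are supplied. Since $\kappa$ and $\chi$ can be exponentially large, they do not give a polynomial algorithm for all linear programs.

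Earlier linear rates involve other constants. The explicit rate for the entropic penalty depends on the cost gap between the best and second best vertices [20]. The rates for Laude's proximal exponential multiplier method [15] and for restarted primal-dual methods [1] rest on Euclidean error bounds for the whole Kuhn–Tucker system. Even for totally unimodular matrices, the bound of [8] for the latter methods is polynomial in the magnitudes of the costs and right-hand sides. The closest result that we know of is due to Cole, Hertrich, Tao and Végh [5]. Their first-order method for linear programs depends logarithmically on these data, but its bound is cubic in a circuit imbalance measure of the matrix and has further polynomial factors in the dimensions. Proposition 4.2 is linear in that measure, and Proposition 4.1 does not involve it.

The ingredients of our method have precedents. The coupling of an entropy with a multiplier-weighted quadratic is Sherman's area convexity device [18], which solves bilinear problems over a cube and a simplex at the rate $O(1/k)$. Lemma 2.1 is a variant of his theorem and of its simplification in [12], with an extrapolation as in [4]. High accuracy for a regularized form of those problems is obtained in [11], where the regularizer also alters the stationarity condition in $x$. Writing a correction as a difference of two multiplicatively updated vectors comes from [13]. For undirected maximum flow, repeated approximate solution has been used to obtain edge-by-edge optimality conditions [16, 17], and Lemma 3.1 can be viewed as a counterpart for general convex programs. Finally, Section 4 follows the plan of ε-scaling for network flows [2, 3, 7] and of proximity scaling [9]. What was missing for general matrices was an inexpensive way to carry out one scaling phase, and Proposition 3.1 supplies it.

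As for notation, $\|\cdot\|$ is the maximum norm or the matrix norm that it induces, and distances are measured in this norm. A *cube* is a closed ball of this norm, and $\mathbf 1$ is the vector of ones. Feasible points are understood to have finite cost. We write $p(u)$ for the optimal cost of P($u$), and for a cube $Z$ we let
$$p_Z(u)=\inf\{f(x)\mid x\in Z,\ g(x)\le u\},\qquad d_Z(\mu;u)=\min_{x\in Z}\{f(x)+\mu^{\mathrm T}(g(x)-u)\}.$$
By weak duality, $d_Z(\mu;u)\le p_Z(u)$ for all $\mu\ge0$.

## 2. The restarted iteration

Let $Z$ be a cube with center $z$ and radius $R$ that contains a feasible point of (P). Substituting $z+Rx$ for $x$ and dividing $g$ by $R$ preserves Assumption A. We may therefore describe the method for $Z=[-1,1]^n$.

A constraint with $g_j(0)<-1$ holds throughout $Z$. We discard it, and report $\mu_j=u_j=0$ for it at the end. Since $Z$ contains a feasible point, each remaining constraint has $|g_j(0)|\le1$, so
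$$|g_j(x)|\le2\qquad\forall x\in Z.\tag{2.1}$$
If no constraint remains, one minimization of $f$ over $Z$ solves the problem.

The method consists of *cycles*. A cycle receives a multiplier $\bar\mu\ge0$, a right-hand side $\bar u$, and scalars $\eta,\sigma>0$ such that
$$\eta\le\bar u_j\le1-\eta\qquad\forall j.\tag{2.2}$$
It applies the exponential update to a correction of $\bar\mu$. For $y=(y^+,y^-)\in\mathbb R^{2m}$, let
$$\mu(y)=\bar\mu+y^+-y^-,\qquad Y=\{y\mid0\le y\le\bar y\},\qquad\bar y=(\infty,\dots,\infty,\bar\mu_1,\dots,\bar\mu_m).$$
Define
$$G(x)=\begin{bmatrix}g(x)-\bar u-\eta\mathbf 1\\ \bar u-g(x)-\eta\mathbf 1\end{bmatrix},\qquad T=\begin{bmatrix}S\\S\end{bmatrix},$$
and, for $y\in Y$,
$$L(x,y)=f(x)+\mu(y)^{\mathrm T}(g(x)-\bar u)-\eta\|y\|_1=L(x,0)+y^{\mathrm T}G(x).\tag{2.3}$$
Since $\mu(y)\ge0$ on $Y$, the function $L$ is convex in $x$. It is affine in $y$.

Let
$$\omega=\frac1{24},\qquad\rho=\frac{4\sigma}\eta,\qquad K=\Big\lceil\frac{192(1+\ln2m)}\eta\Big\rceil.\tag{2.4}$$
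We write $s^k$ for the vector with components $(x_i^k)^2$, we put $G^k=G(x^k)$, and for any sequence we put $\Delta a^k=a^k-a^{k-1}$. The cycle starts from
$$x^{-1}=x^0=0,\qquad y_l^0=\min\{\bar y_l,\rho/(2m)\},$$
and for $k=0,\dots,K-1$ it performs the *iteration*
$$y_l^{k+1}=\min\{\bar y_l,\ y_l^ke^{\omega t_l^k}\},\qquad t^k=G^k+\Delta G^k-\tfrac12T\Delta s^k,\tag{2.5}$$
$$x^{k+1}\in\arg\min_{x\in Z}\Big\{L(x,y^{k+1})+\sum_{i=1}^n\big(\tfrac12w_i^{k+1}x_i^2-w_i^kx_i^kx_i\big)\Big\},\tag{2.6}$$
where $w^k=T^{\mathrm T}y^k$. It then forms the averages
$$\hat x=\frac1K\sum_{k=1}^Kx^k,\qquad\hat y=\frac1K\sum_{k=1}^Ky^k,$$
and returns $\hat x$ together with
$$\hat\mu=\mu(\hat y),\qquad\hat u_j=\max\{g_j(\hat x),\ \bar u_j-2\eta\}.\tag{2.7}$$

If $f$ and the $g_j$ are sums of functions of one variable, (2.6) splits into $n$ scalar minimizations. For a linear program with bounds on the variables, each of these minimizes a quadratic over an interval. An iteration then requires one multiplication by each of $A$, $A^{\mathrm T}$, $S$ and $S^{\mathrm T}$, and $O(m+n)$ scalar operations.

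Components of $y$ with $\bar y_l=0$ are always zero, and we omit them from the sums below. The other components of $y^k$ are positive. We use the entropy distance
$$D(y,y')=\sum_lq(y_l,y_l'),\qquad q(a,b)=a\ln(a/b)-a+b,$$
and the inequalities
$$q(a,b)\ge\frac{(a-b)^2}{2\max\{a,b\}},\qquad q(a,b)\ge\frac b2-a\ln2.\tag{2.8}$$
The first follows from Taylor's theorem in $a$, and the second is equivalent to $q(a,b/2)\ge0$.

**Lemma 2.1.** *For all $x\in Z$ with $f(x)<\infty$, and all $y\in Y$ with $\|y\|_1\le\rho$,*
$$L(\hat x,y)\le L(x,\hat y)+\sigma/2.\tag{2.9}$$

**Proof.** By (2.1), (2.2) and Assumption A, we have $\|G^k\|\le3$, $\|\Delta G^k\|\le2$ and $\|T\Delta s^k\|\le1$. Hence $\|\omega t^k\|\le1/4$. Since $y^k\le\bar y$, it follows that
$$e^{-1/4}\le y_l^{k+1}/y_l^k\le e^{1/4}.\tag{2.10}$$
Let $D_k=D(y^k,y^{k-1})$. We shall bound the sum $\Sigma$, over $k=0,\dots,K-1$, of
$$L(x^{k+1},y)-L(x,y^{k+1})=\big[L(x^{k+1},y^{k+1})-L(x,y^{k+1})\big]+(y-y^{k+1})^{\mathrm T}G^{k+1}.\tag{2.11}$$

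By the optimality condition for (2.6), the term in brackets is at most
$$\sum_i(w_i^{k+1}x_i^{k+1}-w_i^kx_i^k)(x_i-x_i^{k+1})=V_{k+1}-V_k+E_{k+1},$$
where
$$V_k=\sum_iw_i^kx_i^k(x_i-x_i^k),\qquad E_k=\sum_iw_i^{k-1}x_i^{k-1}\Delta x_i^k=\tfrac12\sum_iw_i^{k-1}\big(\Delta s_i^k-(\Delta x_i^k)^2\big).$$

For the last term of (2.11), write
$$G^{k+1}=t^k+(\Delta G^{k+1}-\Delta G^k)+\tfrac12T\Delta s^k.$$
The vector $y^{k+1}$ maximizes $\omega(t^k)^{\mathrm T}y'-D(y',y^k)$ over $y'\in Y$. Therefore
$$\omega(y-y^{k+1})^{\mathrm T}t^k\le\sum_l(y_l-y_l^{k+1})\ln\frac{y_l^{k+1}}{y_l^k}=D(y,y^k)-D(y,y^{k+1})-D_{k+1}.$$
Also,
$$(y-y^{k+1})^{\mathrm T}(\Delta G^{k+1}-\Delta G^k)=(y-y^{k+1})^{\mathrm T}\Delta G^{k+1}-(y-y^k)^{\mathrm T}\Delta G^k+(\Delta y^{k+1})^{\mathrm T}\Delta G^k.$$
We add these relations over $k$. Since $V_0$, $\Delta G^0$, $s^0$ and $\Delta s^0$ vanish, we obtain
$$\Sigma\le24\Big(D(y,y^0)-D(y,y^K)-\sum_{k=1}^KD_k\Big)+\sum_{k=1}^{K-1}C_k+B,\tag{2.12}$$
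where
$$C_k=E_k+(\Delta y^{k+1})^{\mathrm T}\Delta G^k-\tfrac12(w^{k+1})^{\mathrm T}\Delta s^k,$$
$$B=V_K+E_K+(y-y^K)^{\mathrm T}\Delta G^K+\tfrac12y^{\mathrm T}Ts^{K-1}.$$

The second expression for $E_k$ gives
$$C_k=(\Delta y^{k+1})^{\mathrm T}\Delta G^k-\tfrac12(\Delta y^{k+1}+\Delta y^k)^{\mathrm T}T\Delta s^k-\tfrac12\sum_iw_i^{k-1}(\Delta x_i^k)^2.$$
We have $|\Delta G_l^k|\le\sum_iT_{li}|\Delta x_i^k|$ and $|\Delta s_i^k|\le2|\Delta x_i^k|$, and the row sums of $T$ are at most 1. Hence
$$\begin{aligned}C_k&\le\sum_{l,i}T_{li}\Big[\big(2|\Delta y_l^{k+1}|+|\Delta y_l^k|\big)|\Delta x_i^k|-\tfrac12y_l^{k-1}(\Delta x_i^k)^2\Big]\\&\le\sum_l\frac{\big(2|\Delta y_l^{k+1}|+|\Delta y_l^k|\big)^2}{2y_l^{k-1}}\le\sum_l\frac{6(\Delta y_l^{k+1})^2+3(\Delta y_l^k)^2}{2y_l^{k-1}}.\end{aligned}$$
By (2.10), both $y_l^k$ and $y_l^{k+1}$ are at most $2y_l^{k-1}$. The first inequality of (2.8) now yields $C_k\le12D_{k+1}+6D_k$. Thus the sum of the $C_k$ in (2.12) is absorbed by the term $-24\sum_kD_k$.

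To bound $B$, note that $a(b-a)\le1/4$ whenever $|b|\le1$, and that $\|w^k\|_1\le\|y^k\|_1$. So $V_K\le\frac14\|y^K\|_1$ and $E_K\le\frac14\|y^{K-1}\|_1\le\frac12\|y^K\|_1$. Using also the second inequality of (2.8), we obtain
$$B\le3\|y\|_1+3\|y^K\|_1\le8\|y\|_1+6D(y,y^K).$$
It follows from (2.12) that $\Sigma\le24D(y,y^0)+8\|y\|_1$.

Finally, $y\in Y$ and $\|y\|_1\le\rho$ imply $y_l\le2my_l^0$ for all $l$. Since $\|y^0\|_1\le\rho$, we get $D(y,y^0)\le\rho\ln2m-\|y\|_1+\rho$. By (2.4),
$$\Sigma\le24\rho(1+\ln2m)\le K\sigma/2.$$
Because $L$ is convex in $x$ and affine in $y$, we have $L(\hat x,y)-L(x,\hat y)\le\Sigma/K$. □

## 3. Convergence analysis

### 3.1. Halving the duality gap

Lemma 2.1 covers only corrections of size at most $\rho$, whereas $\bar\mu$ may be arbitrarily far from every optimal multiplier. This is where an error bound would normally be needed. We avoid it by moving the right-hand side. The length $K$ of a cycle does not depend on $\sigma$, so each application of the next lemma costs the same, however small the gap has become.

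**Lemma 3.1.** *If $p_Z(\bar u)\le d_Z(\bar\mu;\bar u)+\sigma$, then the output of the cycle satisfies*

(a) $g(\hat x)\le\hat u$ *and* $\|\hat u-\bar u\|\le2\eta$;

(b) $f(\hat x)\le d_Z(\hat\mu;\hat u)+\sigma/2$.

**Proof.** (a) Let $\bar x$ attain $p_Z(\bar u)$. Such a point exists because $Z$ is compact and contains a feasible point, and $\bar u\ge0$. By (2.3) and $\hat\mu\ge0$,
$$L(\bar x,\hat y)\le p_Z(\bar u)-\eta\|\hat y\|_1,\qquad L(\hat x,y)\ge d_Z(\bar\mu;\bar u)+y^{\mathrm T}G(\hat x).$$
Hence (2.9) with $x=\bar x$ gives
$$y^{\mathrm T}G(\hat x)+\eta\|\hat y\|_1\le\frac{3\sigma}2<\frac{\eta\rho}2\qquad\forall y\in Y\text{ with }\|y\|_1\le\rho.\tag{3.1}$$
Let $r=g(\hat x)-\bar u$. Taking $y_j^+=\rho/2$ and all other components zero, we find that $r_j<2\eta$. Part (a) now follows from (2.7).

(b) Taking $y=0$ in (3.1) gives $\|\hat y\|_1<\rho/2$. Let $J=\{j\mid r_j<-2\eta\}$. We claim that $\sum_{j\in J}\bar\mu_j<\rho/2$. Otherwise, there would be a $y\in Y$ with $y^+=0$, with $y^-$ supported on $J$, and with $\|y\|_1=\rho/2$. It would satisfy $y^{\mathrm T}G(\hat x)\ge\eta\rho/2$, contradicting (3.1).

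Now define $y$ by $y_j^+=0$ and $y_j^-=\bar\mu_j$ for $j\in J$, and by $y_j^\pm=\hat y_j^\pm$ for $j\notin J$. The two bounds just proved show that $\|y\|_1\le\rho$. Moreover,
$$(y-\hat y)^{\mathrm T}G(\hat x)=\sum_{j\in J}\Big[\hat y_j^+(|r_j|+\eta)+(\bar\mu_j-\hat y_j^-)(|r_j|-\eta)\Big]\ge\sum_{j\in J}\hat\mu_j(|r_j|-2\eta).$$
By (2.7), the last sum equals $\hat\mu^{\mathrm T}(\hat u-g(\hat x))$. We apply (2.9) with this $y$, and with $x$ minimizing $L(\cdot,\hat y)$ over $Z$, to obtain
$$L(\hat x,\hat y)-\min_{x\in Z}L(x,\hat y)+\hat\mu^{\mathrm T}(\hat u-g(\hat x))\le\sigma/2.$$
Since $L(\cdot,\hat y)$ differs from $f+\hat\mu^{\mathrm T}g$ by a constant, the left-hand side equals $f(\hat x)-d_Z(\hat\mu;\hat u)$. □

### 3.2. Solution of a nearby problem

We now return to a general cube and chain the cycles together.

**Proposition 3.1.** *Let Assumption A hold, and let $Z$ be a cube of radius $R$ that contains a feasible point of (P). Let $\delta\in(0,R]$, an integer $N\ge1$, and a scalar $F>0$ with $F\ge p_Z(0)-\min_Zf$ be given. Then $N$ cycles, comprising at most*
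$$N\big\lceil768(1+\ln2m)NR/\delta\big\rceil\tag{3.2}$$
*iterations, produce $x\in Z$, $\mu\ge0$ and $u\in[0,\delta]^m$ such that*
$$g(x)\le u,\qquad f(x)-d_Z(\mu;u)\le2^{-N}F.\tag{3.3}$$

**Proof.** After the scaling of Section 2, which replaces $\delta$ by $\delta/R$, we may assume that $R=1$. Let $\eta=\delta/(4N)$. The first cycle receives $\bar\mu=0$, $\bar u=(\delta/2)\mathbf 1$ and $\sigma=F$. Each later cycle receives the vectors $\hat\mu$ and $\hat u$ of its predecessor, and half of its $\sigma$.

The hypothesis of Lemma 3.1 holds for the first cycle, since $p_Z(\bar u)\le p_Z(0)$ and $d_Z(0;\bar u)=\min_Zf$. It passes from each cycle to the next, since the lemma gives
$$p_Z(\hat u)\le f(\hat x)\le d_Z(\hat\mu;\hat u)+\sigma/2.$$
After $i$ cycles, each right-hand side is within $2i\eta$ of $\delta/2$. Thus (2.2) holds at the start of every cycle, and the final right-hand side lies in $[0,\delta]^m$. The output of the last cycle satisfies (3.3), and (3.2) follows from (2.4). □

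We call the computation in Proposition 3.1 a *phase*. The gap in (3.3) is the sum of two nonnegative terms: $\mu^{\mathrm T}(u-g(x))$, and the amount by which $x$ fails to minimize $f+\mu^{\mathrm T}g$ over $Z$. In particular, the constraints with $g_j(x)\le-\delta$ carry a total multiplier of at most $2^{-N}F/\delta$. Up to errors that are exponentially small in $N$, a phase therefore attains for (P) the ε-complementary slackness conditions of network optimization [2, 3], with tolerance $\delta$.

## 4. Rate of convergence for linear and separable programs

In this section we assume that
$$f(x)=\sum_{i=1}^nf_i(x_i),\qquad g(x)=Ax-b,\qquad\|A\|\le1,\tag{4.1}$$
where the $f_i$ are closed, proper and convex, and that (P) has an optimal solution. We denote the optimal set of P($u$) by $X^*(u)$, and we define
$$\chi(A)=\max\big(\{1\}\cup\{\|C^{-1}\|\mid C\text{ a nonsingular square submatrix of }A\}\big).$$

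The following lemma is a version, for nonoptimal points, of the proximity theorems of [6, 9]. It is proved in the Appendix.

**Lemma 4.1.** *The set $X^*(u)$ is nonempty for every $u\ge0$. If $u',u''\ge0$ and $x'$ is feasible for P($u'$), then some $x''$ feasible for P($u''$) satisfies*
$$\|x''-x'\|\le\chi(A)\|u''-u'\|,\qquad f(x'')-p(u'')\le f(x')-p(u').$$

### 4.1. Linear convergence

Let $f(x)=c^{\mathrm T}x$ on a product of closed, possibly unbounded, intervals, and let $f(x)=\infty$ elsewhere. We assume that $c\ne0$. Let $\kappa\ge1$ and $\Gamma\ge2$ be constants such that, for all $u\ge0$,
$$\text{the Hausdorff distance between }X^*(u)\text{ and }X^*(0)\text{ is at most }\kappa\|u\|,\tag{4.2}$$
$$\operatorname{dist}(x,X^*(u))\le\Gamma\,\frac{c^{\mathrm T}x-p(u)}{\|c\|_1}\qquad\text{for all }x\text{ feasible for P}(u).\tag{4.3}$$
Such constants always exist. Lemma 4.1 shows that $\kappa=\chi(A)$ is admissible, although much smaller values may be. Hoffman's theorem [10] gives (4.3), because $X^*(u)$ is defined by a linear system whose matrix does not depend on $u$.

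**Proposition 4.1.** *For a linear program as above, suppose that we are given $\kappa$ and $\Gamma$ satisfying (4.2)–(4.3), a point $z^0$, and $R_0>0$ with $\operatorname{dist}(z^0,X^*(0))\le R_0$. Then successive phases, each of $O(\kappa\log(2m)\log^2\Gamma)$ iterations, produce points $z^\nu$ that converge to an optimal solution and satisfy*
$$\operatorname{dist}(z^\nu,X^*(0))\le2^{-\nu}R_0\qquad\forall\nu\ge0.\tag{4.4}$$
*The constant in the $O(\cdot)$ is absolute.*

**Proof.** Let $R_\nu=2^{-\nu}R_0$, and suppose that $z^\nu$ satisfies (4.4). We apply Proposition 3.1 to the cube $Z$ with center $z^\nu$ and radius $2R_\nu$, with
$$\delta=\frac{R_\nu}{4\kappa},\qquad F=4R_\nu\|c\|_1,\qquad N=\lceil\log_2(16\Gamma)\rceil.$$
Its hypotheses hold, since $Z$ contains an optimal solution and $c^{\mathrm T}x$ varies by $F$ over $Z$. The ratio of the radius to $\delta$ is $8\kappa$, so (3.2) gives the stated number of iterations. Let $z^{\nu+1}$ and $u$ be the point and the right-hand side that are produced.

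By (4.2), the set $X^*(u)$ has a point within $5R_\nu/4$ of $z^\nu$. This point lies in $Z$, so $p_Z(u)=p(u)$. By (3.3) and weak duality, $z^{\nu+1}$ is feasible for P($u$), and
$$c^{\mathrm T}z^{\nu+1}-p(u)\le2^{-N}F\le\frac{R_\nu\|c\|_1}{4\Gamma}.$$
By (4.3), $z^{\nu+1}$ is within $R_\nu/4$ of $X^*(u)$. By (4.2), it is then within $R_\nu/2$ of $X^*(0)$. This proves (4.4) by induction. Since $\|z^{\nu+1}-z^\nu\|\le2R_\nu$, the sequence converges, and its limit is optimal. □

As an example, consider a discounted Markov decision problem with $n$ states, $m$ state-action pairs $(i,a)$, rewards $r_{ia}$, stochastic or substochastic transition vectors $P_{ia}$, and discount factor $\alpha<1$. Its linear programming form is
$$\text{minimize }\sum_ix_i\quad\text{subject to}\quad\tfrac12\big(r_{ia}+\alpha P_{ia}^{\mathrm T}x-x_i\big)\le0\quad\forall(i,a).\tag{4.5}$$
The solution of P($u$) is the optimal value vector for the rewards $r-2u$, so (4.2) holds with $\kappa=2/(1-\alpha)$. Every feasible point dominates this vector, so (4.3) holds with $\Gamma=2n$. The error bound is therefore halved every
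$$O\big((1-\alpha)^{-1}\log(2m)\log^2(2n)\big)$$
iterations. In this class of problems, $\chi(A)$ can be arbitrarily large, and the gap between optimal and nonoptimal actions can be arbitrarily small.

### 4.2. Separable convex costs

For general costs, no bound of the form (4.3) need hold. Lemma 4.1 lets us do without it.

**Proposition 4.2.** *Let (4.1) hold. Suppose that we are given $\chi\ge\chi(A)$, a point $z^0$, a scalar $R_0>0$ with $\operatorname{dist}(z^0,X^*(0))\le R_0$, and a scalar $F>0$ such that $f\ge f^*-F$ on the cube of radius $6R_0$ around $z^0$. Then, for every $\varepsilon\in(0,\frac12]$,*
$$O\big(\chi\log(2m)\log^3(1/\varepsilon)\big)$$
*iterations produce a point $x$ with*
$$Ax\le b+\varepsilon R_0\mathbf 1,\qquad f(x)\le f^*+\varepsilon F.\tag{4.6}$$
*If $f(x)=c^{\mathrm T}x$ on all of $\mathbb R^n$ and $F=7R_0\|c\|_1$, they also produce $\mu\ge0$ with*
$$\|c+A^{\mathrm T}\mu\|_1\le\varepsilon\|c\|_1,\qquad\sum_j\mu_j\max\{0,-g_j(x)\}\le\varepsilon F.\tag{4.7}$$

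**Proof.** Let
$$H=\lceil\log_2(1/\varepsilon)\rceil,\qquad\tau=\frac{\varepsilon^2F}{7H},\qquad N=\lceil\log_2(2F/\tau)\rceil,\qquad R_\nu=2^{-\nu}R_0.$$
For $\nu=0,\dots,H-1$, we perform a phase of $N$ cycles on the cube $Z_\nu$ with center $z^\nu$ and radius $3R_\nu$. We use the tolerance $\delta_\nu=R_{\nu+1}/\chi$ and the initial gap bound $2F$. Let $z^{\nu+1}$ and $u^{\nu+1}$ be the point and the right-hand side that are produced, and put $u^0=0$. Since $H$ and $N$ are $O(\log(1/\varepsilon))$ and $3R_\nu/\delta_\nu=6\chi$, the iteration count follows from (3.2). All the cubes lie within $6R_0$ of $z^0$.

We show by induction that $0\le u^\nu\le(R_\nu/\chi)\mathbf 1$, and that some $\tilde z^\nu$ feasible for P($u^\nu$) satisfies
$$\|\tilde z^\nu-z^\nu\|\le R_\nu,\qquad f(\tilde z^\nu)\le p(u^\nu)+\nu\tau.\tag{4.8}$$
For $\nu=0$, we take an optimal solution. Suppose that the claim holds for some $\nu<H$. For each $u\in[0,\delta_\nu]^m$ we have $\|u-u^\nu\|\le R_\nu/\chi$. Lemma 4.1 therefore gives a point $x^u$, feasible for P($u$), with
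$$\|x^u-z^\nu\|\le2R_\nu,\qquad f(x^u)\le p(u)+\nu\tau.\tag{4.9}$$
Hence $p_{Z_\nu}(u)\le p(u)+\nu\tau$. For $u=0$, this shows that the hypotheses of Proposition 3.1 hold with the bound $2F$. For $u=u^{\nu+1}$, together with (3.3), it gives
$$f(z^{\nu+1})\le p_{Z_\nu}(u^{\nu+1})+\tau\le p(u^{\nu+1})+(\nu+1)\tau.$$
So the claim holds for $\nu+1$, with $\tilde z^{\nu+1}=z^{\nu+1}$.

Let $x=z^H$ and $u=u^H$. Since $R_H\le\varepsilon R_0$ and $p(u)\le f^*$, we obtain (4.6).

Let $\mu$ be the multiplier from the last phase. By (3.3), $\mu^{\mathrm T}(u-g(x))\le\tau$. Since $u\ge0$ and $u\ge g(x)$, this gives the second inequality of (4.7). For the first, consider the affine function $\ell(x')=c^{\mathrm T}x'+\mu^{\mathrm T}(g(x')-u)$. By (3.3) and (4.9),
$$\min_{Z_{H-1}}\ell\ge f(x)-\tau\ge p(u)-\tau,\qquad\ell(x^u)\le p(u)+(H-1)\tau.$$
The cube of radius $R_{H-1}$ around $x^u$ lies in $Z_{H-1}$. Therefore
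$$R_{H-1}\|c+A^{\mathrm T}\mu\|_1\le H\tau=\varepsilon^2R_0\|c\|_1,$$
and it remains to note that $R_{H-1}\ge\varepsilon R_0$. □

To compare with earlier bounds, let the constraints be given by an unscaled matrix $A_0$ of rank $r\ge1$, with each equality written as two inequalities. The circuit imbalance $\beta$ of $[A_0\ \ I]$ is the largest ratio of the magnitudes of two nonzero entries in a null vector of minimal support. The entries of the inverse of any nonsingular submatrix of $A_0$ are at most $\beta$ in magnitude. After dividing by $\|A_0\|$, we may thus take
$$\chi=r\beta\|A_0\|.$$
For a totally unimodular matrix with at most $s$ nonzeros per row, this gives $\chi=rs$. For the dual of an uncapacitated minimum cost flow problem with $n$ nodes and $m$ arcs, we may take $\chi=2n$. The method then finds approximately optimal prices and flows in $O(n\log(2m)\log^3(1/\varepsilon))$ iterations, each of which is a single sweep over the network.

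### 4.3. A lower bound for local methods

Assign a processor to each variable and to each constraint, and link variable $i$ to constraint $j$ when $A_{ji}\ne0$. Each processor knows its own data and the scalars $m,n,\kappa,\Gamma,R_0,\|c\|_1,\varepsilon$. A *local method* is a deterministic algorithm in which, in each round, the processors exchange arbitrary messages with their neighbors. At the end, the processor of variable $i$ outputs $x_i$.

All the parameters of the method of Proposition 4.1 are fixed in advance, so it is local and uses two rounds per iteration. A standard chain example shows that it is optimal in this class, up to the factor $\log(2m)\log^2\Gamma$.

**Proposition 4.3.** *Let $\kappa\ge4$, $\varepsilon\in(0,\frac14]$ and $n=\lceil(\kappa/4)\ln(1/(2\varepsilon))\rceil$. There are two linear programs that satisfy the hypotheses of Proposition 4.1 with this $\kappa$ and with $m=n$, $\Gamma=2n$, $z^0=0$, $R_0=1$, such that every local method needs at least $2n-1$ rounds to come within distance $\varepsilon$ of the solution on both.*

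**Proof.** Let $\alpha=1-2/\kappa$. For $\theta\in\{0,1\}$, minimize $\sum_ix_i$ subject to
$$\tfrac12(\alpha x_{i+1}-x_i)\le0\quad(i<n),\qquad\tfrac12(\theta-x_n)\le0.$$
These problems have the form (4.5), so (4.2) and (4.3) hold. Their solutions are $x_i=\alpha^{n-i}\theta$. Since $\ln(1/\alpha)\le4/\kappa$, the two values of $x_1$ differ by $\alpha^{n-1}>2\varepsilon$. The scalar $\theta$ is known only to the last constraint, which is $2n-1$ links away from the first variable. After fewer rounds, the output $x_1$ is the same for both problems. □

## Appendix. Proof of Lemma 4.1

Let $x'$ be feasible for P($u'$), and let $z$ be feasible for P($u''$). We first construct a vector $h$ with $\|h\|\le\chi(A)\|u''-u'\|$, such that $x'+h$ is feasible for P($u''$), $z-h$ is feasible for P($u'$), and
$$f(x'+h)+f(z-h)\le f(x')+f(z).\tag{A.1}$$

Let $v'=u'-g(x')$ and $v''=u''-g(z)$ be the slack vectors, and let $e=(z-x',\,v''-v')$. Consider the polyhedron $Q$ of vectors $\xi\in\mathbb R^{n+m}$ such that
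$$[A\ \ I]\,\xi=u''-u'$$
and each $\xi_l$ is either zero or has the sign of $e_l$. This polyhedron contains $e$ and contains no line. Hence $e=\xi+\zeta$, where $\xi$ is a convex combination of vertices of $Q$ and $\zeta$ is in the recession cone of $Q$. Both $\xi$ and $\zeta$ obey the sign restrictions, so each $\xi_l$ lies between $0$ and $e_l$. Write $\xi=(h,v)$.

At a vertex of $Q$, the columns of $[A\ \ I]$ that correspond to nonzero components are linearly independent. Delete the rows in which the slack component is nonzero. The columns of $A$ in the support remain independent, so the corresponding components solve a nonsingular square subsystem, whose right-hand side is a subvector of $u''-u'$. They are therefore bounded by $\chi(A)\|u''-u'\|$. By convexity, the same bound holds for $\|h\|$.

The slack vector of $x'+h$ in P($u''$) is $v'+v$, and that of $z-h$ in P($u'$) is $v''-v$. Each of their components lies between the corresponding components of $v'$ and $v''$, and so is nonnegative. For each $i$ there is a $\theta_i\in[0,1]$ such that
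$$x_i'+h_i=(1-\theta_i)x_i'+\theta_iz_i,\qquad z_i-h_i=\theta_ix_i'+(1-\theta_i)z_i.$$
Adding the two convexity inequalities for $f_i$ and summing over $i$, we obtain (A.1). This completes the construction.

Now take $u'=0$ and $x'\in X^*(0)$. Then $f(z-h)\ge f(x')$, so (A.1) gives $f(x'+h)\le f(z)$. Thus the minimization in P($u''$) can be restricted to a compact cube around $x'$, and $X^*(u'')$ is nonempty for every $u''\ge0$.

Finally, for general $u'$ and $x'$, take $z\in X^*(u'')$ and $x''=x'+h$. By (A.1),
$$f(x'')-p(u'')\le f(x')-f(z-h)\le f(x')-p(u').\qquad\square$$
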